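# A Dichotomy for Constant-Factor Approximation of Metric Quadratic Assignment on Hereditary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Metric MIN-QAP, the $n$ vertices of an unweighted graph are placed bijectively on the points of a metric space so as to minimize the total length of the edges. Metric bisection, partitioning and clustering with size constraints are special cases. Assuming P $\ne$ NP, we determine all hereditary graph classes on which this problem has a constant-factor approximation. Suppose that a class omits some path, some disjoint union of cliques, some star forest, and some star forest whose centers are joined into a clique. Then a deterministic polynomial time algorithm achieves a factor depending only on the class. On every other hereditary class, approximation within $n^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$.

## 1 Introduction

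An instance of Metric MIN-QAP consists of a graph $F=(V,E)$ and a metric space $(P,d)$ with $|V|=|P|=n$. We look for a bijection $\pi:V\to P$, called a *placement*, which minimizes
$$\mathrm{COST}(\pi)=\sum_{uv\in E}d(\pi u,\pi v).$$
The problem has no constant-factor approximation in general unless P = NP [Q86], so one asks which graphs $F$ allow one.

Answers have been found one family at a time. Complete multipartite graphs give metric bisection and partitioning, for which Fernandez de la Vega, Karpinski and Kenyon [FKK04] obtained approximation schemes when the number of parts is fixed. They also asked about disjoint unions of cliques, that is, min-sum clustering with size constraints. There a factor 2 is known for a fixed number of cliques [GH98a]. Constant factors are known for unions of paths or cycles of equal size [GW95], while the factor of [GH98b] for partitioning into trees of unequal sizes grows with the number of parts. Hassin, Levin and Sviridenko [HLS09] studied the general question and gave algorithms and hardness results for several further families. The algorithms of [AFK02, DGNN26] apply more widely, but their error is additive and can be far larger than the optimum.

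We answer the question for every *hereditary* class, meaning a class closed under taking induced subgraphs. Consider the following four graphs:

- the path $P_t$ on $t$ vertices;
- the disjoint union $tK_t$ of $t$ cliques of size $t$;
- the disjoint union $tK_{1,t}$ of $t$ stars with $t$ leaves each;
- the graph $Q_t$ obtained from $tK_{1,t}$ by making the centers pairwise adjacent.

Call a graph *$t$-tame* if it contains none of the four as an induced subgraph.

**Theorem 1** *Let $\mathcal F$ be a hereditary class of graphs.*

1. *If for some $t$ all graphs of $\mathcal F$ are $t$-tame, then Metric MIN-QAP on $\mathcal F$ has a deterministic polynomial time approximation algorithm whose factor depends only on $t$.*
2. *Otherwise, for every fixed $\epsilon>0$, it is NP-hard to approximate Metric MIN-QAP on $\mathcal F$ within $n^{1-\epsilon}$.*

Thus no hereditary class has an intermediate approximability such as $\log n$. The first case includes complete multipartite graphs, graphs of bounded independence number, threshold graphs, bipartite graphs without large induced matchings, and graphs with components of bounded size. It also includes min-sum clustering with any number of prescribed sizes, provided that all but a bounded number of the sizes are bounded. Our constants are large, and we do not improve the ratios known for particular families. Heredity matters in the second case: a single path is easy to place approximately, but its induced subgraphs are not.

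The model for our statement is the classification of subgraph problems over hereditary classes by Jansen and Marx [JM15], which also starts from Ramsey arguments. Our algorithm uses the primal-dual method of [GW95], Graver bases [G75] with a proximity argument in the spirit of [CGST86], and dependent random choice [G98, FS11]. Lemma 2 uses a second moment argument familiar from covering lemmas for rectangles (cf. [CF75]). The hardness proof adapts the reduction of [AR06].

Section 2 contains metric and probabilistic lemmas. Section 3 treats graphs with bounded components, and Section 4 treats all tame graphs. Section 5 proves the hardness result, and Section 6 draws some consequences.

We write $N(v)$ and $\deg(v)$ for the neighborhood and degree of $v$, and $u\sim v$ for adjacency. OPT is the minimum cost of a placement. Distances are rational, and distinct points may be at distance zero. Constants in $O(\cdot)$ depend only on $t$, or in Section 3 only on the bound on the component size.

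Compared with metric bisection, three new difficulties appear.

- The optimum can be arbitrarily small compared with the sum of all distances, so an additive estimate is not enough.
- There can be many small components of different sizes, and the number of each size must be met exactly.
- There can be dense parts at unboundedly many scales, weakly tied together and competing for the same points.

## 2 Preliminary Results

Fix $t\ge2$, let $R(t,t)$ be the Ramsey number, and put
$$k=R(t,t)+t,\quad \delta=\frac1{2k^4},\quad \gamma=\frac{\delta}{300},\quad \kappa=\frac4{\gamma^2},\quad \xi=\frac{\delta}{16\kappa},\quad \eta=\frac{\xi^2}{\kappa}.$$

### 2.1 First attempt

A natural plan is to guess a bounded number of centers, give each vertex $v$ a center $c_v$, and minimize $\sum_v\deg(v)d(\pi v,c_v)$ by linear assignment. The analysis needs centers for which this sum is $O(\mathrm{COST}(\pi))$. For bisection one center suffices, by Lemma 2 of [FKK04].

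For tame graphs no bounded number suffices. Take sets $A_i$ and $B_i$ of sizes $R^i$ and $R^{2L-i}$, for $1\le i\le L$, and join $A_i$ completely to $B_j$ whenever $i\le j$. This graph is 5-tame. Place $A_i\cup B_i$ at a site of diameter zero, with different sites at distance 1. The cost is at most $LR^{2L}/(R-1)$. With fewer than $L$ centers, some site has no center, and the sum is at least $R^{2L}$. The ratio is unbounded as $R$ grows.

We will use $O(\log n)$ centers, which are too many to guess. The example suggests ordering them by the ratio $|B_i|/|A_i|$. We will show that in such an order they can be chosen by dynamic programming.

### 2.2 Metric lemmas

**Lemma 1** *Let $U\subseteq U'$, and let $\sigma:U\to P$ and $\tau:U'\to P$ be injective. Then $\sigma$ extends to an injection $\sigma':U'\to P$ with*
$$\sum_{v\in U'\setminus U}d(\sigma'v,\tau v)\le\sum_{u\in U}d(\sigma u,\tau u).$$

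**Proof:** For $v\in U'\setminus U$, start at $\tau v$. As long as the current point is $\sigma u$ for some $u$, move to $\tau u$. The partial map $\sigma^{-1}\tau$ is injective and $v$ is not in its range, so these walks are finite and pairwise disjoint. Let $\sigma'v$ be the last point of the walk, and apply the triangle inequality. ∎

A *shape* is a pair $s=(a,b)$ of powers of two with $1\le a\le b\le n$. Its *area* is $|s|=ab$ and its *slope* is $\log_2(b/a)$. Shapes are ordered coordinatewise, and $s\wedge s'$ is the coordinatewise minimum.

Fix a placement $\pi$, so that every edge has a length. For $s=(a,b)$, let $\Lambda(s)$ be the least $r\ge0$ with the following property: whenever $X,Y\subseteq V$ satisfy $|X|\ge\gamma a/2$ and $|Y|\ge\gamma b/2$, at most $\eta|X||Y|$ pairs of $X\times Y$ are edges longer than $r$. The sets may overlap. Clearly $s\le s'$ implies $\Lambda(s')\le\Lambda(s)$.

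**Lemma 2** *For every graph and every placement, $\sum_s|s|\Lambda(s)=O(\mathrm{COST}(\pi))$.*

**Proof:** Fix $r\ge0$. Let $E_r$ be the set of ordered pairs which are edges longer than $r$. Let $T_r$ be the total area of the shapes with $\Lambda(s)>r$.

For each such shape $s=(a,b)$, take sets violating the property. By averaging, we may shrink them to sizes $\lceil\gamma a/2\rceil\le a$ and $\lceil\gamma b/2\rceil\le b$ while keeping density more than $\eta$. This gives sets $H_s\subseteq E_r$ with
$$|H_s|\ge\eta|s|/\kappa,\qquad |H_s\cap H_{s'}|\le|s\wedge s'|.$$
If $s'=(2^ia,2^jb)$ and $|s'|\le|s|$, then $i+j\le0$, and so $|s\wedge s'|\le2^{-\max(|i|,|j|)}|s|$. Hence
$$\sum_{s':|s'|\le|s|}|s\wedge s'|\le\Big(1+\sum_{h\ge1}8h2^{-h}\Big)|s|=17|s|.$$
Let $f$ be the sum of the indicator functions of the $H_s$. Then $\sum f\ge\eta T_r/\kappa$ and $\sum f^2\le34T_r$. Since $f$ is supported on $E_r$, Cauchy-Schwarz gives $T_r=O(|E_r|)$. Integrating over $r$ proves the lemma. ∎

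### 2.3 Probabilistic lemmas

In this subsection $F$ is $t$-tame. An *arc* is an ordered pair of adjacent vertices, called its *center* and its *leaf*. A random arc is *spread* if, conditioned on any center, no leaf has probability more than $k^{-3}$.

Two random arcs *touch* if, when they are sampled independently, one of the following three events has probability at least $\delta$: the two leaves are adjacent; the first leaf is adjacent to the second center; the second leaf is adjacent to the first center.

**Lemma 3** *Among any $k$ spread random arcs, with repetitions allowed, some two touch. In particular, every spread random arc touches itself.*

**Proof:** Let $v_1,\dots,v_k$ be vertices, and let $L_i\subseteq N(v_i)$ have size $k$. We claim that, for some $i\ne j$, a vertex of $L_i$ is adjacent to a vertex of $L_j\cup\{v_j\}$.

Suppose not. Then the sets $L_i\cup\{v_i\}$ are disjoint, since any overlap gives such an adjacency. Each $L_i$ contains a clique or an independent set of size $t$. If $t$ of them contain a clique, we obtain an induced $tK_t$. Otherwise $R(t,t)$ of them contain an independent set. Ramsey's theorem, applied to their centers, then gives an induced $tK_{1,t}$ or $Q_t$. This proves the claim.

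Now, independently for each random arc, draw its center and then $k$ conditionally independent leaves. The probability that some arc repeats a leaf is at most $k\binom k2k^{-3}<1/2$. When none does, the claim gives one of fewer than $k^4$ possible adjacencies. One of these therefore has probability at least $\delta$. ∎

**Lemma 4** *Let $a\le b$, and let $Z$ be a set of vertices of degree at most $b$. At most $ab/\delta+k^3|Z|$ arcs have their center in $Z$ and a leaf of degree at most $a$.*

**Proof:** Discard the centers which have fewer than $k^3$ such arcs, and suppose that $N>0$ arcs remain. A uniformly chosen remaining arc is spread. Any vertex has probability at most $b/N$ of being its center, and likewise of being its leaf. A leaf has at most $a$ neighbors, so Lemma 3 gives $\delta\le ab/N$. ∎

Call $v$ *heavy* if $\deg(v)\ge\kappa k^3$, and *light* otherwise. For heavy $v$, let
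$$\mathrm{Dom}(v)=\{x:|N(x)\cap N(v)|\ge\gamma\deg(v)\},\qquad m(v)=|\mathrm{Dom}(v)|.$$
Note that $v\in\mathrm{Dom}(v)$.

**Lemma 5** *For every $a\ge1$, at most $a/\gamma^3$ heavy vertices satisfy $m(v)\le a$.*

**Proof:** Let $U$ be the set of these vertices, and suppose that $N=|U|>a/\gamma^3$. Choose $v$ uniformly in $U$ and $w$ uniformly in $N(v)$. Let $(v',w')$ be an independent copy. Call a vertex $x$ *rare* if $\Pr(w=x)\le\gamma/a$, and *common* otherwise. At most $a/\gamma$ vertices are common.

Given $v$, a fixed vertex outside $\mathrm{Dom}(v)$ is adjacent to $w$ with probability less than $\gamma$. Since $|\mathrm{Dom}(v)|\le a$,
$$\Pr(w\sim v')\le\gamma+a/N\le2\gamma,\qquad \Pr(w\sim w',\ w'\text{ rare})\le2\gamma.\tag{1}$$
Distinguishing the cases $\deg(v)\le\gamma N$ and $\deg(v)>\gamma N$, we also get
$$\Pr(v\sim v',\ w\text{ common})\le\gamma+\frac{a/\gamma}{\gamma N}\le2\gamma.\tag{2}$$

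*Case (i): $w$ is rare with probability at least $1/2$.* Then for at least a third of the vertices of $U$, at least a quarter of the neighbors are rare. Choose a center uniformly among these vertices, and a leaf uniformly among its rare neighbors. This arc is spread. It gives each pair at most 12 times the probability that $(v,w)$ gives it. By (1), each event in the definition of touching has probability at most $288\gamma<\delta$, contradicting Lemma 3.

*Case (ii): $w$ is common with probability at least $1/2$.* Condition on this event, and take $w$ as center and $v$ as leaf. The arc is spread, because $\Pr(v\mid w)\le(1/N)/(\gamma/a)\le\gamma^2$. By (1) and (2), each event has probability at most $8\gamma<\delta$, again a contradiction. ∎

## 3 An Algorithm for Small Components

**Theorem 2** *For every fixed $S$, Metric MIN-QAP has a deterministic polynomial time constant-factor approximation on graphs whose components have at most $S$ vertices. The factor depends only on $S$.*

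A component placed on a set $G$ of points costs between $\mathrm{diam}(G)$ and $S^2\mathrm{diam}(G)$. Define the *profile* of a partition into groups of size at most $S$ as the vector whose $i$th coordinate counts the groups of size $i$. Let $\nu$ be the profile of the components of $F$. It suffices to approximate the least sum of diameters of a partition of $P$ with profile $\nu$. We denote this minimum by $\mathrm{OPT}'$.

Let $X(N)=\{x\in\mathbb Z_{\ge0}^S:\sum_iix_i=N\}$. Consider the nonzero integer vectors $g$ with $\sum_iig_i=0$. Write $g'\sqsubseteq g$ if $g'_ig_i\ge0$ and $|g'_i|\le|g_i|$ for all $i$. The set $\mathcal G$ of minimal vectors is the Graver basis, and it is finite by Dickson's lemma. Subtracting minimal vectors repeatedly gives the following property.

(G) *If $x,x'\in X(N)$, then $x'-x$ is a sum of elements of $\mathcal G$ such that $x$ plus any subsum lies in $X(N)$.*

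The cone generated by any subset of $\mathcal G$ is defined by finitely many inequalities $\lambda\cdot y\ge0$ with $\lambda\in\mathbb Z^S$. Fix such a description for every subset, and let $\mathcal L$ be the set of all vectors $\lambda$ used. It depends only on $S$. Put
$$h_\lambda(N)=\min\{\lambda\cdot x:x\in X(N)\}.$$
This function is subadditive. The algorithm is given in Figure 1.

> 1. **Forests.** For each $\lambda\in\mathcal L$, compute the forest of Lemma 6. Let $H$ be the union of these forests.
> 2. **Profiles.** By dynamic programming over the components $C$ of $H$, choose $x_C\in X(|C|)$ minimizing the Euclidean norm of $\nu-\sum_Cx_C$.
> 3. **Partition.** Order each $C$ along a traversal of a spanning tree, and cut it into consecutive groups with profile $x_C$.
> 4. **Repair.** Try all ways of regrouping the points of $O(1)$ groups. Output the best resulting partition with profile $\nu$.

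Figure 1: The algorithm for small components.

### 3.1 A Preliminary Property

**Lemma 6** *For each $\lambda\in\mathcal L$, one can compute in polynomial time a forest on $P$ of length $O(\mathrm{OPT}')$ whose components satisfy*
$$\sum_Ch_\lambda(|C|)\le\lambda\cdot\nu.\tag{3}$$

**Proof:** Condition (3) is unchanged if we add a multiple of $(1,2,\dots,S)$ to $\lambda$, or scale $\lambda$ by a positive number. So we may assume that $\lambda$ is nonnegative and integral, with $\lambda_i=0$ for some $i$. Then $h=h_\lambda$ takes integer values between $0$ and $\bar h=S\lambda_1$.

Since $h(N+i)\le h(N)$, there is a constant $N_0\ge1$ with $h(N+i)=h(N)$ for all $N\ge N_0$. If $h(z)=0$ and $N\ge N_0$, then $h(N)=h(N+iz)\le h(N+z)\le h(N)$, so
$$h(N+z)=h(N).\tag{4}$$

The *excess* of a forest is the left side of (3) minus the right side. Adding an edge never increases it. A component $C$ is *active* if $h(|C|)>0$. A forest of positive excess has an active component. It also has at least two components, since $h(n)\le\lambda\cdot\nu$.

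Start with the empty forest and with variables $y_C=0$ for all sets $C$. While the excess is positive, perform a round as follows. Raise $y_C$ at the same rate for all active components, until some pair $p,q$ in different components satisfies
$$\sum_{C\text{ separating }p,q}y_C=d(p,q).$$
Then add the edge $pq$. Throughout, the left side is at most $d(p,q)$ for every pair. At the end, scan the edges in reverse order and delete each one whose deletion leaves the excess nonpositive.

The length of the output is $\sum_Cy_C\deg(C)$, where $\deg(C)$ counts the output edges leaving $C$. Consider a round starting with a forest $H_0$ of excess $x\ge1$. We claim that its active components have total degree $O(x)$.

Let $H_1$ be the set of output edges outside $H_0$. By reverse deletion, $H_1$ is an inclusion-minimal set whose addition to $H_0$ makes the excess nonpositive. Contract the components of $H_0$, and consider the nontrivial trees formed by $H_1$. The *gain* of a tree is the decrease in excess caused by merging its nodes. Minimality has three consequences.

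- Every tree has gain at least 1.
- The total gain is at most $x+2\bar h$, since deleting one edge raises the excess by at most $2\bar h$.
- Every tree has at most $N_0$ inactive leaves, since otherwise one could be cut off by (4).

A tree of gain $g$ has at most $g+\bar h$ active nodes. Their total degree is therefore at most $2(g+\bar h)+N_0=O(g)$. This proves the claim.

Now fix an optimal partition. If $C$ is a union of optimal groups $G$, then $h(|C|)\le\sum_{G\subseteq C}\lambda_{|G|}$. So $x$ is at most $\bar h$ times the number of active components which split an optimal group. Summing over the rounds, the output has length $O(\sum y_C)$, where the sum is over the sets which split an optimal group.

Connect each optimal group by a star. Each of these sets separates the ends of a star edge, and the stars have total length at most $S\cdot\mathrm{OPT}'$. Hence $\sum y_C\le S\cdot\mathrm{OPT}'$. ∎

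### 3.2 Proof of Theorem 2

The graph $H$ has length $O(\mathrm{OPT}')$. By subadditivity, it satisfies (3) for all $\lambda\in\mathcal L$. The sum of diameters after Step 3 is at most twice the length of $H$.

We first show that $y=\nu-\sum_Cx_C$ is bounded. Let $\mathcal G'$ consist of those $g\in\mathcal G$ for which $x_C+g\ge0$ for some $C$. Let $\lambda$ be one of the vectors defining the cone of $\mathcal G'$. By (G), each $x_C$ minimizes $\lambda\cdot x$ over $X(|C|)$. So (3) says that $\lambda\cdot y\ge0$, and hence $y$ lies in that cone.

By Carathéodory's theorem, $y=\sum\alpha_gg$ with $\alpha_g\ge0$ and linearly independent vectors $g\in\mathcal G'$. Thus $\sum\alpha_g=O(\|y\|)$. Step 2 ensures that $\|y-g\|\ge\|y\|$, that is, $y\cdot g\le\|g\|^2/2$, for all $g\in\mathcal G'$. Therefore
$$\|y\|^2=\sum\alpha_g\,y\cdot g=O(\|y\|),$$
and $\|y\|=O(1)$.

It remains to analyze Step 4. Consider the blocks $W$ of the finest common coarsening of our partition and an optimal one. The diameter of a block is at most the sum of the diameters in both partitions, which is $O(\mathrm{OPT}')$. Let $x_W$ and $x_W^*$ be the two profiles inside $W$.

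Decomposing each $x_W^*-x_W$ by (G) writes $y$ as a sum of elements of $\mathcal G$. By Dickson's lemma, the equation $\sum_g\mu_gg=y$ has finitely many minimal solutions in nonnegative integers. There are only $O(1)$ possible vectors $y$, so some $O(1)$ terms of our sum already add up to $y$.

Apply these terms, each inside its own block, as (G) allows. This regroups the points of $O(1)$ groups and produces the profile $\nu$. Each new group lies in one block, so the added cost is $O(\mathrm{OPT}')$. Step 4 tries this repair. ∎

## 4 An Algorithm for Tame Graphs

**Theorem 3** *For every fixed $t$, the algorithm of Figure 2 runs in deterministic polynomial time. On $t$-tame graphs it returns a placement of cost $O(\mathrm{OPT})$.*

### 4.1 Shapes and links

The subgraph induced by the light vertices has bounded degree and no induced $P_t$. Its components, which we call *light components*, therefore have bounded size.

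Let $(V',E')$ be the union of the components of $F$ which contain a heavy vertex, and let $V''=V\setminus V'$. Theorem 2 applies to $F[V'']$. For light $v\in V'$, choose a heavy vertex $\hat v$ adjacent to the light component of $v$.

We give each $v\in V'$ two coordinates.

- If $v$ is heavy, $D_v$ and $M_v$ are $\deg(v)$ and $m(v)$ rounded down to powers of two.
- If $v$ is light, $D_v=1$ and $M_v=\max(D_{\hat v},M_{\hat v})$.

In both cases $D_v\le\deg(v)\le\kappa k^3D_v$. Let $s(D,M)$ be the shape obtained by sorting $D$ and $M$. Put $s(v)=s(D_v,M_v)$, and put $s(e)=s(u)\wedge s(v)$ for an edge $e=uv$. For light $v$ we have $s(v)\le s(\hat v)$.

**Lemma 7** *For every $a\ge1$, only $O(a)$ vertices of $V'$ have $M_v\le a$. For every shape $s$, only $O(|s|)$ edges of $E'$ have $s(e)\le s$.*

**Proof:** For heavy vertices, the first statement follows from Lemma 5. If $v$ is light and $M_v\le a$, then $\hat v$ belongs to a set of $O(a)$ heavy vertices of degree $O(a)$. By Lemma 4, this set has $O(a)$ light neighbors. Light components have bounded size, so there are $O(a)$ such vertices $v$.

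Now let $s=(a,b)$ and $Z=\{v:D_v,M_v\le b\}$. This set has $O(b)$ vertices, each of degree $O(b)$. An edge with $s(e)\le s$ can be written $uv$ with $v\in Z$, and it falls under one of four cases.

- $D_v\le a$: there are $O(b)$ such vertices $v$, each of degree $O(a)$.
- $M_v\le a$: there are $O(a)$ such vertices $v$, each of degree $O(b)$.
- $M_u\le a$: there are $O(a)$ choices for $u$ and $O(b)$ for $v$.
- $D_u\le a$: Lemma 4 applies.

Each case contributes $O(ab)$ edges. ∎

Consequently, for every nonnegative function $f$ on shapes,
$$\sum_{e\in E'}f(s(e))+\sum_{v\in V'}f(1,M_v)=O\Big(\sum_s|s|f(s)\Big).\tag{5}$$

Next we attach a random arc to every heavy vertex $v$. Call an ordered pair of vertices of $\mathrm{Dom}(v)$ *poor* if it has fewer than $\xi\gamma^2\deg(v)/2$ common neighbors in $N(v)$. For $w$ uniform in $N(v)$, let $A=N(w)\cap\mathrm{Dom}(v)$, and let $\beta$ be the number of poor pairs in $A$. Then $\mathbb E|A|^2\ge\gamma^2m(v)^2$ and $\mathbb E\beta\le\xi\gamma^2m(v)^2/2$. So some $w$ gives $|A|^2-\beta/\xi\ge\gamma^2m(v)^2/2$. Trying all $w$, we find a set $A_v\subseteq\mathrm{Dom}(v)$ with
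$$|A_v|\ge\gamma m(v)/2\quad\text{and at most }\xi|A_v|^2\text{ poor pairs.}$$

The arc of $v$ joins $A_v$ to $N(v)$, and is defined as follows.

- If $\deg(v)\ge m(v)$, choose the center uniformly in $A_v$. Choose the leaf uniformly among its neighbors in $N(v)$.
- Otherwise, choose the center uniformly among the vertices of $N(v)$ with at least $\gamma|A_v|/2$ neighbors in $A_v$. Choose the leaf uniformly among those neighbors.

In the second case there are at least $\gamma\deg(v)/2$ possible centers, because at least $\gamma|A_v|\deg(v)$ pairs of $A_v\times N(v)$ are adjacent. In both cases every center has at least $\deg(v)/\kappa\ge k^3$ possible leaves, so the arc is spread. It has two further properties.

(A1) Each pair of $A_v\times N(v)$ has probability at most $\kappa/(|A_v|\deg(v))$.

(A2) Let $s(v)=(a,b)$. Of the two sets $A_v$ and $N(v)$, the one supplying the leaf has size at least $\gamma b/2$, and the other has size at least $\gamma a/2$.

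A light vertex $v\in V'$ uses the arc of $\hat v$. Two vertices are *linked* if their arcs touch. This relation can be computed in polynomial time, and it does not depend on the metric.

Given an ordered list of vertices of $V'$, we *choose leaders* as follows. Scan the list. If a vertex is linked to an earlier leader, it follows that leader. Otherwise it becomes a leader and follows itself. By Lemma 3, there are fewer than $k$ leaders.

### 4.2 The algorithm

Let $s(v)=(a,b)$, and let $j(v)$ be its slope. For $0\le j\le\log_2b$, let $s_j(v)$ be the largest shape of slope $j$ below $s(v)$. Explicitly,
$$s_j(v)=\begin{cases}(a,2^ja)&\text{if }j\le j(v),\\(b/2^j,b)&\text{if }j\ge j(v).\end{cases}$$
Thus $s_j(v)$ increases as $j$ moves toward $j(v)$.

For each $j$, list the vertices for which $s_j(v)$ is defined by decreasing $s_j(v)$, and choose leaders. These leaders form *layer $j$*. We write $q_j(v)$ for the leader of $v$ in that layer. Separately, list $V'$ by decreasing $M_v$ and choose leaders. We call these the *anchors*, and write $z(v)$ for the anchor of $v$.

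A *layout* $c$ gives a point of $P$ to each pair $(j,q)$ with $q$ a leader of layer $j$. It need not be injective. Let $c_j(v)$ be the point given to $(j,q_j(v))$, and call $c(v)=c_{j(v)}(v)$ the *home* of $v$. We define two kinds of quantities for a layout.

*Drift.* Let $s$ be a shape of slope $j$. For each $v$ with $s_j(v)=s$ and $j\ne j(v)$, consider $d(c_j(v),c_{j'}(v))$, where $j'=j\pm1$ is one step closer to $j(v)$. Let $\Delta_s$ be the largest of these distances, or $0$ if there are none.

*Crowding.* Let $D,M\le n$ be powers of two, let $j$ be the slope of $s(D,M)$, and let
$$V_{D,M}=\{v\in V':D_v\ge D,\ M_v\ge M\}.$$
Every vertex of this set satisfies $s(v)\ge s(D,M)$. Let $\rho_{D,M}$ be the least $r\ge0$ such that all but at most $M-1$ vertices of $V_{D,M}$ can be matched to distinct points, with each matched $v$ within distance $r$ of $c_j(v)$.

Given a point $y_z$ for each anchor $z$, and writing $j(e)$ for the slope of $s(e)$, put
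$$\Psi(c)=\sum_s|s|\Delta_s+\sum_{D,M}DM\rho_{D,M}+\sum_{e=uv\in E'}d\big(c_{j(e)}(u),c_{j(e)}(v)\big)+\sum_{v\in V'}d\big(c(v),y_{z(v)}\big).$$

> 1. **Structure.** Compute the shapes, links, layers and anchors of $F$.
> 2. **Exhaustive search.** Perform Steps 3–5 for every choice of the points $y_z$.
> 3. **Layout.** Compute a layout $c$ minimizing $\Psi$.
> 4. **Assignment.** Compute an injection $\sigma:V'\to P$ minimizing $\sum_vD_v\,d(\sigma v,c(v))$.
> 5. **Small components.** Place $F[V'']$ on $P\setminus\sigma(V')$ by Theorem 2.
> 6. **Output.** Return the cheapest placement found.

Figure 2: The algorithm for tame graphs.

There are at most $n^k$ choices in Step 2. Every term of $\Psi$ depends on at most three consecutive layers and can be evaluated in polynomial time, using bipartite matching for $\rho_{D,M}$. Each layer has at most $n^k$ possible positions, so Step 3 is a polynomial time dynamic program over the layers. Step 4 is a linear assignment problem. This proves the claim about the running time.

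### 4.3 Proof of Theorem 3

Fix an optimal placement $\pi$, and let $\Lambda$ refer to it.

#### 4.3.1 Part 1: A cheap layout exists

**Lemma 8** *There are points $p_v$ and numbers $r_v\ge0$, for $v\in V'$, such that $\sum_v\deg(v)r_v=O(\mathrm{OPT})$ and:*

1. *$d(\pi v,p_v)\le r_v+3\Lambda(s(v))$;*
2. *if $u,v$ are linked or equal and $s\le s(u)\wedge s(v)$, then $d(p_u,p_v)\le7\Lambda(s)$.*

**Proof:** Let $v$ be heavy, put $r=\Lambda(s(v))$, and call an edge long if its length exceeds $r$. By (A2), at most $\eta|A_v|\deg(v)$ pairs of $A_v\times N(v)$ are long edges. So at most $2\eta|A_v|^2\deg(v)$ walks $x,w,x'$ with $x,x'\in A_v$ and $w\in N(v)$ use a long edge.

If a pair $x,x'$ is not poor and $d(\pi x,\pi x')>2r$, it accounts for at least $\xi\gamma^2\deg(v)/2$ of these walks. Hence there are at most $(\kappa\eta/\xi)|A_v|^2=\xi|A_v|^2$ such pairs. Adding the poor pairs and averaging, we find $x_0\in A_v$ such that all but $2\xi|A_v|$ vertices of $A_v$ are placed within $2r$ of $\pi x_0$. Put $p_v=\pi x_0$. By (A1),
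$$\Pr(\text{both ends of the arc of }v\text{ lie within }3r\text{ of }p_v)\ge1-2\xi\kappa-\eta\kappa\ge1-\delta/4.\tag{6}$$

By (6) and (A1), at least $\deg(v)/(2\kappa)$ neighbors of $v$ lie within $3r$ of $p_v$. Let $r_v$ be $2\kappa$ times the average length of the edges at $v$. One of these neighbors is within $r_v$ of $\pi v$, which proves the first statement for heavy vertices.

For light $v$, put $p_v=p_{\hat v}$ and $r_v=r_{\hat v}+d(\pi v,\pi\hat v)$. The first statement follows from $s(v)\le s(\hat v)$. A heavy vertex $u$ equals $\hat v$ for only $O(\deg(u))$ light vertices $v$. Moreover, $d(\pi v,\pi\hat v)$ is at most the total length of the edges meeting the light component of $v$. So $\sum_v\deg(v)r_v=O(\mathrm{OPT})$.

Finally, let $u,v$ be linked, and sample their arcs independently. The leaf of one and a specified end of the other are adjacent with probability at least $\delta$. By (A1) and (A2), they form an edge longer than $\Lambda(s)$ with probability at most $\kappa^2\eta<\delta/2$. Together with (6) for both arcs, this gives an edge of length at most $\Lambda(s)$ with one end within $3\Lambda(s)$ of $p_u$ and the other within $3\Lambda(s)$ of $p_v$. ∎

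From now on we consider the iteration of Step 2 in which $y_z=p_z$ for every anchor $z$. Since $M_{z(v)}\ge M_v$, both $s(v)$ and $s(z(v))$ are at least $(1,M_v)$. Thus
$$d(p_v,y_{z(v)})\le7\Lambda(1,M_v).\tag{7}$$

**Lemma 9** *Some layout has $\Psi=O(\mathrm{OPT})$.*

**Proof:** Give the point $p_q$ to each pair $(j,q)$. If $s\le s(v)$ has slope $j$, then $s\le s_j(v)\le s_j(q_j(v))$ by the order of the list. Lemma 8 gives
$$d(c_j(v),p_v)\le7\Lambda(s),\qquad d(c_j(v),\pi v)\le r_v+10\Lambda(s).\tag{8}$$
We bound the four sums of $\Psi$ in turn, using Lemma 2 each time.

In the definition of $\Delta_s$ we have $s_{j'}(v)\ge s$. So (8) gives $\Delta_s\le14\Lambda(s)$, and the first sum is $O(\mathrm{OPT})$.

Let $r(D,M)$ be the $M$th largest value of $r_v$ among the vertices with $D_v\ge D$, or $0$ if there are fewer than $M$ of them. Using $\pi$ as the matching, (8) gives
$$\rho_{D,M}\le r(D,M)+10\Lambda(s(D,M)).$$
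Since $D$ and $M$ range over powers of two,
$$\sum_{D,M}DM\,r(D,M)\le\sum_D2D\sum_{v:D_v\ge D}r_v\le4\sum_vD_vr_v=O(\mathrm{OPT}).$$
Each shape equals $s(D,M)$ for at most two pairs, so the second sum is $O(\mathrm{OPT})$.

By (8), the term of an edge $e=uv$ is at most $d(\pi u,\pi v)+r_u+r_v+20\Lambda(s(e))$. By (7) and (8), the term of a vertex $v$ in the last sum is at most $14\Lambda(1,M_v)$. Both sums are $O(\mathrm{OPT})$ by (5). ∎

#### 4.3.2 Part 2: From a layout to an injection

Let $c$ now be the layout computed in Step 3, and put $\bar\Delta_s=\sum_{s'\ge s}\Delta_{s'}$. The shapes below $s'$ have total area at most $4|s'|$, so
$$\sum_s|s|\bar\Delta_s\le4\Psi(c).\tag{9}$$
Suppose that $s\le s(v)$ has slope $j$. As $i$ moves from $j$ to $j(v)$, the shapes $s_i(v)$ are distinct and all are at least $s$. The triangle inequality gives
$$d(c_j(v),c(v))\le\bar\Delta_s.\tag{10}$$

**Lemma 10** *The injection of Step 4 satisfies $\sum_vD_v\,d(\sigma v,c(v))=O(\Psi(c))$.*

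**Proof:** The *length* of a matching of vertices to points will mean the sum of the distances from these points to the homes of their vertices. Let $\phi_D$ be the least length of a matching covering $V_{D,1}$. We first prove that
$$\phi_D=O\Big(\sum_MM\big(\rho_{D,M}+\bar\Delta_{s(D,M)}\big)\Big).\tag{11}$$

Let $\mu_M$ be a matching witnessing $\rho_{D,M}$. By Lemma 7, it misses $O(M)$ vertices of $V_{D,1}$. For $M=1$ it misses none. Start with the empty matching $\mu$. For $M$ decreasing through the powers of two, we augment $\mu$ until it is at least as large as $\mu_M$. Stage $M$ needs $O(M)$ augmentations. In the first stage this holds because $n<2M$, and later because $|\mu|\ge|\mu_{2M}|$.

Let $j$ be the slope of $s(D,M)$. While $|\mu|<|\mu_M|$, the two matchings contain an augmenting path $v_0,x_0,v_1,x_1,\dots,v_l,x_l$. Here $x_i=\mu_M(v_i)$ for all $i$, and $x_i=\mu(v_{i+1})$ for $i<l$. Both $v_0$ and $x_l$ are free in $\mu$.

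We shortcut this path. Start with $i=0$. Let $i'$ be the last index with $q_j(v_{i'})=q_j(v_i)$, and give the point $x_{i'}$ to $v_i$. If $i'<l$, continue with the displaced vertex $v_{i'+1}$.

Each leader is used at most once, so fewer than $k$ vertices receive a new point. Each of them belongs to $V_{D,M}$ and receives a point within $\rho_{D,M}$ of its point $c_j(v)$. By (10), the length of $\mu$ grows by at most $k(\rho_{D,M}+\bar\Delta_{s(D,M)})$. This proves (11).

We now combine the different values of $D$. For decreasing $i\ge0$, we build matchings $\sigma_i$ covering $V_{4^i,1}$, each extending the previous one. Let $\ell_i$ be the length of $\sigma_i$. Apply Lemma 1 to $\sigma_{i+1}$ and a matching attaining $\phi_{4^i}$. With the triangle inequality through the homes, it gives
$$\ell_i\le\phi_{4^i}+2\ell_{i+1}.$$
Multiplying by $4^i$ and summing, we obtain $\sum_i4^i\ell_i\le2\sum_i4^i\phi_{4^i}$. Therefore
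$$\sum_vD_v\,d(\sigma_0v,c(v))\le2\sum_i4^i\ell_i\le4\sum_DD\phi_D=O(\Psi(c)),$$
by (11) and (9). The injection $\sigma$ is at least as good as $\sigma_0$. ∎

#### 4.3.3 Part 3: The cost of the placement

For an edge $e=uv\in E'$, (10) gives
$$d(\sigma u,\sigma v)\le d(\sigma u,c(u))+d(\sigma v,c(v))+2\bar\Delta_{s(e)}+d\big(c_{j(e)}(u),c_{j(e)}(v)\big).$$
Sum over $E'$. By Lemma 10, (5) and (9), the total is $O(\Psi(c))$, which is $O(\mathrm{OPT})$ by Lemma 9.

We must also check that the remaining points suit the small components. By (7) and Lemma 8,
$$d(\sigma v,\pi v)\le d(\sigma v,c(v))+d(c(v),y_{z(v)})+r_v+10\Lambda(1,M_v).$$
So $\sum_{v\in V'}d(\sigma v,\pi v)=O(\mathrm{OPT})$. Lemma 1, with $\tau=\pi$, extends $\sigma$ to a placement which moves the vertices of $V''$ by a total of $O(\mathrm{OPT})$ from their positions in $\pi$. These vertices have bounded degree. Hence $F[V'']$ has a placement of cost $O(\mathrm{OPT})$ on $P\setminus\sigma(V')$, and Step 5 finds one within a constant factor of it. This proves Theorem 3, and with it the first part of Theorem 1. ∎

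## 5 The Hard Classes

Each of the four excluded graphs is an induced subgraph of the corresponding graph for $t+1$. So a hereditary class which is not $t$-tame for any $t$ contains one of the four families entirely. The next theorem therefore completes the proof of Theorem 1.

**Theorem 4** *Let $\mathcal F$ be hereditary and contain all $P_t$, all $tK_t$, all $tK_{1,t}$ or all $Q_t$. For every fixed $0<\epsilon<1$, it is NP-hard to approximate Metric MIN-QAP on $\mathcal F$ within $n^{1-\epsilon}$, even if distinct points have positive distance.*

**Proof:** An instance of 3-PARTITION consists of integers $w_1,\dots,w_{3q}$, strictly between $B/4$ and $B/2$, with sum $qB$. Deciding whether they can be split into $q$ groups of sum $B$ is NP-complete even when they are written in unary [GJ79].

Let $L=(10q^3B)^{\lceil1/\epsilon\rceil}$ and $n=LqB$. The metric has $q$ sites of $LB$ points each. Points of different sites are at distance 1, and distinct points of the same site are at distance $n^{-3}$. The graph has one piece on $Lw_i$ vertices for each $i$. According to the family, the pieces are paths, cliques, stars, or stars whose centers are joined into a clique. By heredity, this graph belongs to $\mathcal F$.

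In the first three cases, a yes-instance has cost less than $1/n$. In a no-instance some piece must meet two sites, so the cost is at least 1.

In the fourth case, a yes-instance has cost at most $\binom{3q}2+1\le9q^2$. For a placement in a no-instance, assign each star to the site of its center. Some site is assigned at least $L(B+1)$ vertices. So at least $L$ leaves lie outside the site of their center, and the cost is at least $L$. Finally,
$$9q^2n^{1-\epsilon}\le9q^3B\,L^{1-\epsilon}<L.\qquad∎$$

## 6 Extensions

In this section, "approximable" means approximable within a constant factor in polynomial time, and we assume P $\ne$ NP.

### 6.1 One forbidden graph

**Theorem 5** *Metric MIN-QAP is approximable on the graphs with no induced copy of a fixed graph $H$ if and only if $H$ has at most one edge.*

**Proof:** By Theorem 1, the condition is that $H$ be an induced subgraph of all four excluded graphs for large $t$. This holds if $H$ has at most one edge. Conversely, an induced subgraph of both $P_t$ and $tK_t$ has components of size at most two, and $Q_t$ has no induced matching with two edges. ∎

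When $H$ is an edge together with one isolated vertex, the class consists of the complete multipartite graphs, which give the partitioning problems of [FKK04].

### 6.2 Classes closed under subgraphs

**Theorem 6** *Let $\mathcal F$ be closed under taking subgraphs. Metric MIN-QAP is approximable on $\mathcal F$ if and only if, for some constant $c$, every graph of $\mathcal F$ has a set of at most $c$ vertices whose removal leaves components of size at most $c$.*

**Proof:** For a given $c$ and large $t$, all four excluded graphs violate the condition, so Theorem 1 gives the algorithm. Conversely, suppose that $\mathcal F$ omits $P_t$ and $tK_{1,t}$. In a graph of $\mathcal F$, a maximal family of disjoint copies of $K_{1,t}$ covers fewer than $t(t+1)$ vertices. The rest of the graph has degree less than $t$ and no path on $t$ vertices, so its components have bounded size. ∎

### 6.3 Graph partitioning with size constraints

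Take sites of diameter zero at mutual distance 1. Metric MIN-QAP then asks for a partition of $F$ into any number of parts of exactly prescribed sizes, cutting as few edges as possible. Theorem 3 applies to this problem. The proof of Theorem 4 uses sites of equal size, and it remains valid when they have diameter zero. Hence exactly balanced graph partitioning, with the number of parts in the input, is approximable on precisely the same hereditary classes as Metric MIN-QAP.

## 7 Further research

Both our approximation factor and the exponent of our running time grow quickly with $t$. It would be interesting to determine the right dependence of the factor on $t$, already for graphs with components of size at most $t$. We also do not know whether the exponent can be made independent of $t$. Finally, our classification does not cover arbitrary edge weights, or classes which are not hereditary, such as trees of bounded degree.

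## References

[AFK02] S. Arora, A. Frieze and H. Kaplan, *A new rounding procedure for the assignment problem with applications to dense graph arrangement problems*, Math. Programming 92 (2002), pp. 1–36.

[AR06] K. Andreev and H. Räcke, *Balanced graph partitioning*, Theory Comput. Syst. 39 (2006), pp. 929–939.

[CF75] A. Córdoba and R. Fefferman, *A geometric proof of the strong maximal theorem*, Ann. of Math. 102 (1975), pp. 95–100.

[CGST86] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Programming 34 (1986), pp. 251–264.

[DGNN26] A. Dahan, M. Grohe, D. Neuen and T. Novotný, *Robust graph isomorphism, quadratic assignment and VC dimension*, arXiv:2604.12584 (2026).

[FKK04] W. Fernandez de la Vega, M. Karpinski and C. Kenyon, *Approximation schemes for metric bisection and partitioning*, Proc. 15th ACM-SIAM SODA (2004), pp. 506–515.

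[FS11] J. Fox and B. Sudakov, *Dependent random choice*, Random Structures and Algorithms 38 (2011), pp. 68–99.

[G75] J. E. Graver, *On the foundations of linear and integer linear programming I*, Math. Programming 9 (1975), pp. 207–226.

[G98] W. T. Gowers, *A new proof of Szemerédi's theorem for arithmetic progressions of length four*, Geom. Funct. Anal. 8 (1998), pp. 529–551.

[GH98a] N. Guttmann-Beck and R. Hassin, *Approximation algorithms for min-sum p-clustering*, Discrete Appl. Math. 89 (1998), pp. 125–142.

[GH98b] N. Guttmann-Beck and R. Hassin, *Approximation algorithms for minimum tree partition*, Discrete Appl. Math. 87 (1998), pp. 117–137.

[GJ79] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[GW95] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput. 24 (1995), pp. 296–317.

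[HLS09] R. Hassin, A. Levin and M. Sviridenko, *Approximating the minimum quadratic assignment problems*, ACM Trans. Algorithms 6(1) (2009).

[JM15] B. M. P. Jansen and D. Marx, *Characterizing the easy-to-find subgraphs from the viewpoint of polynomial-time algorithms, kernels, and Turing kernels*, Proc. 26th ACM-SIAM SODA (2015); arXiv:1410.0855.

[Q86] M. Queyranne, *Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems*, Oper. Res. Lett. 4 (1986), pp. 231–234.
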